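\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\va}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\bf A short proof of asymptotic normality\\[3pt]
for the maximum likelihood type estimator\\[5pt]
in the CIR model with small $\alpha$-stable
noises\footnote{\textit{MSC}: 60G52; 62F12. \textit{Keywords}: CIR model,
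stable process, small noise, quasi-likelihood.}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract.} A short proof is given of Yang's theorem that the
maximum likelihood type estimator in a discretely observed CIR type model with
small $\alpha$-stable noises is consistent and asymptotically normal. One
elementary tail inequality reduces the problem to sums of independent random
variables. The identifiability hypothesis of the original theorem is not needed.
\end{quote}

\section{Introduction}

The Cox-Ingersoll-Ross (CIR) model represents an interest rate by a diffusion
with affine drift and square-root volatility. A version that allows for jumps
and heavy tails is the stochastic differential equation
\begin{equation}\label{sde}
dy_\va(t)=(a_1-a_2y_\va(t))dt+a_3\va y_\va(t-)^{1/q}dz_0(t),\qquad y_\va(0)=x_0.
\end{equation}
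Here $a_1,a_3\ge0$, $a_2\in\R$ and $q,\va>0$. The noise $z_0$ is the centered
stable process of index $\alpha\in(1,2)$ whose L\'evy measure is
$\mu(du)=u^{-1-\alpha}1_{\{u>0\}}du$. For existence and pathwise uniqueness
see \cite{LMy}. We only use that $y_\va$ is a nonnegative c\`adl\`ag adapted
solution on $[0,1]$. The problem is to estimate $\ba=(a_1,a_2,a_3)$ from the
values of $y_\va$ at the times $t_k=k/n$, $0\le k\le n$, when $n\to\infty$ and
$\va=\va_n\to0$.

For small Brownian noise, this observation scheme is treated in \cite{SU}.
Least squares estimators of the drift in the stable model are studied in
\cite{LM,MY}. For noise of fixed size, stable quasi-likelihoods are analyzed in
\cite{Masuda} for symmetric locally stable noise, in \cite{BC} for the stable
CIR model, and in \cite{KM} for the skewed stable Ornstein-Uhlenbeck process.

The estimator considered here is due to Yang \cite{Yang}. Write $p$ for the
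density of $z_0(1)$. The Euler scheme for \eqref{sde} leads to the residuals
\[
Y_{\va,n,k}(\ba):=\frac{y_\va(t_k)-y_\va(t_{k-1})-(a_1-a_2y_\va(t_{k-1}))/n}
{a_3\va n^{-1/\alpha}y_\va(t_{k-1})^{1/q}}
\]
and to the \textit{log likelihood type function}
\[
U_{\va,n}(\ba):=\sum_{k=1}^n\log p(Y_{\va,n,k}(\ba))-n\log a_3 .
\]
A \textit{maximum likelihood type estimator}
$\hat\ba_{\va,n}=(\hat a_{1,\va,n},\hat a_{2,\va,n},\hat a_{3,\va,n})$ is any
measurable maximizer of $U_{\va,n}$ on the compact set $\bar\bA$ of Section 2.
If a denominator vanishes, it is an arbitrary point of $\bar\bA$.

Consistency and asymptotic normality of $\hat\ba_{\va,n}$ were proved in
\cite[Theorem 2.3]{Yang}. The main difficulty is that the derivatives of
$\log p$ are unbounded on the negative half-line. In \cite{Yang} this is handled
by bounding all moments of the negative parts of the residuals, through a time
change of stable integrals and an exponential tail estimate. Those bounds are
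then combined with a series of fractional moment estimates by H\"older's
inequality.

Our proof of that result, Theorem \ref{main} below, needs none of these
estimates. With probability tending to one, all $n$ residuals at the true
parameter are at least $-2\log n$. On this half-line the relevant functions are
Lipschitz, with a constant that is a power of $\log n$. The residuals differ
from independent stable variables by a total of $n^{1-1/\alpha}$ up to a
logarithm, and $1-1/\alpha<1/2$. So they can be replaced by those variables,
after which Chebyshev's inequality and Lyapunov's central limit theorem suffice.
We also use coordinates in which the residual is linear in the parameter. Then
there is only one rate of convergence, and both identifiability and
nondegeneracy of the information matrix come down to the linear independence of
three explicit functions.

The localization, the comparison with stable increments and the final Taylor
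expansion are shared with \cite{Yang}; see also \cite{SU,BC}. The change of
coordinates is the one used by Olsen \cite{Olsen} for the Tobit model, and the
consistency argument goes back to Wald \cite{Wald}. The tail inequality is that
of Gin\'e and Marcus \cite{GM}, extended to non-symmetric noise in
\cite[Theorem 4.3]{Balan}; its short proof is included. Beyond textbook
probability, we quote only the classical facts about $p$ stated before Lemma
\ref{density}. The theorem is stated in Section 2 and proved in Section 3.
Section 4 contains the tail inequality and the proof of Lemma \ref{limit}.

\section{Main result}

We work on a filtered probability space
$(\Omega,\mathscr F,(\mathscr F_t)_{t\in[0,1]},\PP)$ under the usual hypotheses.
Thus $z_0(t)=\int_0^t\int_0^\infty u\tilde N(ds,du)$, where $\tilde N$ is a
compensated $(\mathscr F_t)$-Poisson random measure with intensity $ds\,\mu(du)$.
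Put $Z=z_0(1)$, $z^-=\max(-z,0)$ and $\|x\|=\sup_{t\in[0,1]}|x(t)|$. Vectors are
treated as columns in matrix products. The true parameter is
$\bar\ba=(\bar a_1,\bar a_2,\bar a_3)$, and the noiseless path is
\[
y_0(t)=x_0e^{-\bar a_2t}+\bar a_1\int_0^te^{-\bar a_2(t-s)}ds .
\]
With $m^{i,j}:=\int_0^1y_0(t)^{i-j/q}dt$ and
\[
v_1:=\int_\R\frac{p'(z)^2}{p(z)}dz,\qquad
v_2:=\int_\R\frac{zp'(z)^2}{p(z)}dz,\qquad
v_3:=\int_\R\frac{z^2p'(z)^2}{p(z)}dz-1,
\]
the information matrix is
\[
\bS:=\begin{pmatrix}
v_1m^{0,2}&-v_1m^{1,2}&v_2m^{0,1}\\
-v_1m^{1,2}&v_1m^{2,2}&-v_2m^{1,1}\\
v_2m^{0,1}&-v_2m^{1,1}&v_3
\end{pmatrix}.
\]

\begin{condition}\label{c1}
$x_0>0$ and $\bar a_1\ne\bar a_2x_0$.
\end{condition}

\begin{condition}\label{c2}
(i) $\bar\ba\in\bA$, where $\bA$ is a bounded open set in $\R^3$ whose closure
$\bar\bA$ lies in $[0,\infty)\times\R\times(0,\infty)$.
(ii) $\va=\va_n\to0$, and the sequence $m_{\va,n}:=\va^{-1}n^{1/\alpha-1}$ is
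bounded.
\end{condition}

\begin{theorem}\label{main}
Let $v_{\va,n}:=m_{\va,n}\sqrt n=\va^{-1}n^{1/\alpha-1/2}$. Under Conditions
\ref{c1}--\ref{c2}, $\bS$ is positive definite and, as $n\to\infty$, we have
$\hat\ba_{\va,n}\pto\bar\ba$ and
\[
\big(v_{\va,n}(\hat a_{1,\va,n}-\bar a_1),\,v_{\va,n}(\hat a_{2,\va,n}-\bar a_2),\,
\sqrt n(\hat a_{3,\va,n}-\bar a_3)\big)\dto N(\mathbf 0,\bar a_3^2\bS^{-1}).
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.3]{Yang}. The three cases excluded by Condition
2.1 there together amount to $\bar a_1=\bar a_2x_0$. The requirement $x_0>0$ is
implicit there: $Y_{\va,n,1}$, and hence the estimator, is undefined for
$x_0=0$, and the proof uses $\inf_{[0,1]}y_0>0$. In \cite{Yang} it is assumed in
addition that $\bA$ is convex, that $m_{\va,n}$ has a limit $m_0$, and that
$\bar\ba$ is the only maximizer of the limit of $n^{-1}U_{\va,n}$. The last
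assumption fails if $m_0=0$, since the limit then does not depend on $(a_1,a_2)$.
Theorem \ref{main} covers that case too.
\end{remark}

\section{Proof of Theorem \ref{main}}

Conditions \ref{c1}--\ref{c2} are in force from now on, and $n\ge2$. We often
suppress $\va$ and $n$ in the notation. Constants $C$ do not depend on $n$, $k$
or the arguments of the functions being estimated.

Put $b(x)=\bar a_1-\bar a_2x$, $\sigma(x)=\bar a_3x^{1/q}$,
$\rho=\frac12\min_{[0,1]}y_0>0$ and $I=[\rho,\|y_0\|+\rho]$. Let
\[
\tau=\inf\{t\in[0,1]:|y_\va(t)-y_0(t)|>\rho\},\qquad\inf\emptyset=\infty,
\]
and let $X(t)$ be the point of $I$ nearest to $y_\va(t\wedge\tau)$. Define
$X_k=X(t_{k-1})$ and $R_k=Z_k+\delta_k$, where
$Z_k=n^{1/\alpha}(z_0(t_k)-z_0(t_{k-1}))$ and
\begin{equation}\label{delta}
\delta_k=nm_{\va,n}\int_{t_{k-1}}^{t_k}\frac{b(X(s-))-b(X_k)}{\sigma(X_k)}ds
+n^{1/\alpha}\int_{t_{k-1}}^{t_k}\frac{\sigma(X(s-))-\sigma(X_k)}{\sigma(X_k)}dz_0(s).
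\end{equation}
Each $Z_k$ is independent of $\mathscr F_{t_{k-1}}$ and distributed as $Z$. On
$\{\tau>1\}$ we have $X=y_\va$, and so $R_k=Y_{\va,n,k}(\bar\ba)$ by \eqref{sde}.

Next we change coordinates. Set $\bar\theta=(0,0,1)$ and
\[
T_n(\ba)=a_3^{-1}\big(m_{\va,n}(\bar a_1-a_1),\,m_{\va,n}(\bar a_2-a_2),\,\bar a_3\big),
\qquad \xi(x,z)=(x^{-1/q},-x^{1-1/q},z).
\]
The map $T_n$ is a bijection of $\R^2\times(0,\infty)$ onto itself, and
\begin{equation}\label{rate}
\big(v_{\va,n}(a_1-\bar a_1),\,v_{\va,n}(a_2-\bar a_2),\,\sqrt n(a_3-\bar a_3)\big)
=-a_3\sqrt n\,(T_n(\ba)-\bar\theta).
\end{equation}
By Condition \ref{c2} there is a compact box $\Theta\subset\R^2\times(0,\infty)$
that contains every $T_n(\bar\bA)$ and has $\bar\theta$ in its interior. With
$\ell=\log p$, define
\[
f(\theta,x,z)=\ell(\theta\cdot\xi(x,z))-\ell(z)+\log\theta_3,\qquad
L_n(\theta)=\frac1n\sum_{k=1}^nf(\theta,X_k,R_k).
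\]
On $\{\tau>1\}$ we have $Y_{\va,n,k}(\ba)=T_n(\ba)\cdot\xi(X_k,R_k)$, and therefore
\begin{equation}\label{UL}
U_{\va,n}(\ba)-U_{\va,n}(\bar\ba)=nL_n(T_n(\ba)).
\end{equation}

Let $\kappa=\alpha/(\alpha-1)$ and $w(z)=(1+z^-)^{3\kappa}$. All moments of $w(Z)$
are finite, because
\begin{equation}\label{exp}
\E e^{-2Z}=\exp\int_0^\infty(e^{-2u}-1+2u)\mu(du)<\infty.
\end{equation}
Call a scalar, vector or matrix valued function $F(\theta,x,z)$ on
$\Theta\times I\times\R$ \textit{regular} if it is $C^1$ and if $F$ and its first
order partial derivatives are bounded by $Cw(z)$. We write $\nabla$ for the
gradient in $\theta$, and
\[
\av F(\theta)=\int_0^1\E F(\theta,y_0(t),Z)\,dt .
\]
This is Lipschitz in $\theta$ when $F$ is regular. The next lemma is proved in
the Appendix.

\begin{lemma}\label{limit}
We have $\PP\{\tau\le1\}\to0$, and every regular $F$ satisfies
\begin{equation}\label{lln}
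\sup_{\theta\in\Theta}\Big|\frac1n\sum_{k=1}^nF(\theta,X_k,R_k)-\av F(\theta)\Big|\pto0 .
\end{equation}
If moreover $F$ is vector valued and $\E F(\bar\theta,x,Z)=0$ for all $x\in I$, then
\begin{equation}\label{clt}
n^{-1/2}\sum_{k=1}^nF(\bar\theta,X_k,R_k)\dto N\big(\mathbf 0,\av{FF^\top}(\bar\theta)\big).
\end{equation}
\end{lemma}

We use the following classical facts \cite[Chapter 2]{Zol}. The density $p$ is
bounded, positive and smooth, and $p(u)\sim cu^{-1-\alpha}$ as $u\to+\infty$ for
some $c>0$. Also, Zolotarev's integral formula (\cite[(2.2.18)]{Zol}, or
\cite[Theorem 1]{Nolan}) provides positive continuous functions $V_\pm$ on
bounded open intervals $J_\pm$ such that
\begin{equation}\label{zol}
p(\pm u)=u^{\kappa-1}g_\pm(u^\kappa)\quad(u>0),\qquad
g_\pm(s)=\frac\kappa\pi\int_{J_\pm}V_\pm(\phi)e^{-sV_\pm(\phi)}d\phi .
\end{equation}

\begin{lemma}\label{density}
The functions $f$, $\nabla f$ and $\nabla^2f$ are regular.
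\end{lemma}

\begin{proof}
Let $s\ge1$ and $1\le j\le3$. Since $r^je^{-r}\le Ce^{-r/2}$ for $r\ge0$, and $g_+$
is asymptotic to a multiple of a power, we have
$s^j|g_+^{(j)}(s)|\le Cg_+(s/2)\le Cg_+(s)$. By the Cauchy-Schwarz inequality each
$|g_-^{(i)}|$ is log-convex, so $|g_-^{(i+1)}|/|g_-^{(i)}|$ is nonincreasing. Hence
$|g_-^{(j)}(s)|\le Cg_-(s)$.

For $|u|\ge1$, \eqref{zol} shows that $u^jp^{(j)}(u)/p(u)$ is a linear combination,
with constant coefficients, of the ratios $s^ig_\pm^{(i)}(s)/g_\pm(s)$,
$0\le i\le j$. Here $s=|u|^\kappa$ and $\pm$ is the sign of $u$. It is therefore
$O((1+u^-)^{j\kappa})$. As $\ell'=p'/p$, $\ell''=p''/p-(\ell')^2$ and
$\ell'''=p'''/p-3\ell'\ell''-(\ell')^3$, we get
\begin{equation}\label{ell}
(1+|u|)^j|\ell^{(j)}(u)|\le Cw(u),\qquad u\in\R,\quad j=1,2,3.
\end{equation}

Now take $u=\theta\cdot\xi(x,z)=\theta_3z+O(1)$, so that $1+|z|\le C(1+|u|)$ and
$w(u)\le Cw(z)$. A partial derivative of $\ell(u)$ in $(\theta,x,z)$ of order one,
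two or three is a sum of terms $\ell^{(j)}(u)\,O((1+|z|)^j)$ with $1\le j\le3$. By
\eqref{ell}, all such derivatives of $f$ are bounded by $Cw(z)$. So is $f$, since
it vanishes at $\theta=\bar\theta$.
\end{proof}

\begin{lemma}\label{info}
The only maximizer of $\av f$ on $\Theta$ is $\bar\theta$. The score
$\psi(x,z):=\nabla f(\bar\theta,x,z)$ satisfies $\E\psi(x,Z)=0$ for $x\in I$.
Moreover $\av{\psi\psi^\top}=-\av{\nabla^2f}(\bar\theta)=\bS$, and this matrix is
positive definite.
\end{lemma}

\begin{proof}
Since $y_0'(0)=\bar a_1-\bar a_2x_0\ne0$, the path $y_0$ is not constant. Thus for
$\eta\in\R^3$,
\begin{equation}\label{indep}
\eta\cdot\xi(y_0(t),z)=0\ \text{ for all }(t,z)\in[0,1]\times\R
\quad\Longrightarrow\quad\eta=\mathbf 0 .
\end{equation}

We have $\E e^{f(\theta,x,Z)}=\int_\R\theta_3p(\theta\cdot\xi(x,z))dz=1$, and
$f\le e^f-1$ with equality only where $f=0$. Hence
$\av f(\theta)\le0=\av f(\bar\theta)$. By continuity, equality forces
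$\theta_3p(\theta\cdot\xi(y_0(t),z))=p(z)$ for all $(t,z)$. Taking the supremum over
$z$ gives $\theta_3=1$. A density is not periodic, so
$\theta\cdot\xi(y_0(t),z)=z$, and \eqref{indep} gives $\theta=\bar\theta$.

Next, $\psi=\ell'\xi+\bar\theta$,
$\nabla^2f(\bar\theta,\cdot)=\ell''\xi\xi^\top-\bar\theta\bar\theta^\top$ and
$\partial_z\xi=\bar\theta$. With $p$, $\ell$ and their derivatives evaluated at $z$,
it follows that
\[
p\,\psi=\partial_z(p\,\xi),\qquad
p\,\big(\nabla^2f(\bar\theta,\cdot)+\psi\psi^\top\big)=\partial_z(p'\xi\xi^\top).
\]
The functions $p\,\xi$ and $p'\xi\xi^\top$ and their $z$-derivatives are integrable
in $z$, by \eqref{exp}, \eqref{ell} and $\E|Z|<\infty$. So both right-hand sides
integrate to zero. This gives $\E\psi(x,Z)=0$ and
$\av{\psi\psi^\top}=-\av{\nabla^2f}(\bar\theta)$. In particular $\E\ell'(Z)=0$ and
$\E[Z\ell'(Z)]=-1$, whence
\[
\E[\ell'(Z)^2]=v_1,\qquad \E[\ell'(Z)(1+Z\ell'(Z))]=v_2,\qquad \E[(1+Z\ell'(Z))^2]=v_3 .
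\]
Thus $\av{\psi\psi^\top}=\bS$. Finally, if $\eta^\top\bS\eta=0$, then
$\eta\cdot\psi(y_0(t),z)=0$ for all $(t,z)$. The integrable function
$z\mapsto p(z)\,\eta\cdot\xi(y_0(t),z)$ is then constant, hence zero, and
$\eta=\mathbf 0$ by \eqref{indep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\theta_n$ be any random point of $\Theta$ that maximizes $L_n$ on $\Theta$ with
probability tending to one. By Lemmas \ref{limit}--\ref{info}, $L_n$ and
$\nabla^2L_n$ converge uniformly in probability to the continuous functions $\av f$
and $\av{\nabla^2f}$, and $\sqrt n\,\nabla L_n(\bar\theta)\dto N(\mathbf 0,\bS)$.
Since $\bar\theta$ is the only maximizer of $\av f$ on the compact set $\Theta$, we
get $\theta_n\pto\bar\theta$. With probability tending to one $\theta_n$ is therefore
an interior maximizer, and
\[
\mathbf 0=\nabla L_n(\theta_n)=\nabla L_n(\bar\theta)
+\Big[\int_0^1\nabla^2L_n(\bar\theta+u(\theta_n-\bar\theta))du\Big](\theta_n-\bar\theta).
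\]
The matrix in brackets tends to $-\bS$ in probability. Hence
\begin{equation}\label{theta}
\sqrt n(\theta_n-\bar\theta)\dto N(\mathbf 0,\bS^{-1}).
\end{equation}
The third coordinate of $T_n^{-1}(\theta_n)$ is bounded and $v_{\va,n}\to\infty$, so
\eqref{rate} also gives $T_n^{-1}(\theta_n)\pto\bar\ba$.

Apply this first to a measurable maximizer of $L_n$ on $\Theta$, for instance the
lexicographically smallest one. Since $\bA$ is open, this maximizer lies in
$T_n(\bA)$ with probability tending to one. When it does and $\tau>1$, \eqref{UL}
shows that $T_n(\hat\ba_{\va,n})$ also maximizes $L_n$ on all of $\Theta$. We may
thus take $\theta_n=T_n(\hat\ba_{\va,n})$. This gives $\hat\ba_{\va,n}\pto\bar\ba$,
and the normal limit follows from \eqref{rate}, \eqref{theta} and Slutsky's lemma.
\end{proof}

\section{Appendix}

\begin{lemma}\label{tail}
Let $G$ and $H$ be bounded predictable processes on $(r,r+h]\subset[0,1]$. Then for
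all $\lambda>0$, with $C$ depending only on $\alpha$,
\[
\PP\Big\{\sup_{r\le t\le r+h}\Big|\int_r^tG_sds+\int_r^tH_sdz_0(s)\Big|>\lambda\Big\}
\le\frac C{\lambda^\alpha}\,\E\int_r^{r+h}\big(h^{\alpha-1}|G_s|^\alpha+|H_s|^\alpha\big)ds .
\]
\end{lemma}

\begin{proof}
By homogeneity take $\lambda=3$. The Markov and Jensen inequalities bound
$\PP\{\int|G_s|ds>1\}$ by $h^{\alpha-1}\E\int|G_s|^\alpha ds$. Put
$Q=\E\int|H_s|^\alpha ds$ and split $\iint H_su\,\tilde N(ds,du)$ according to whether
$|H_s|u\le1$ or $|H_s|u>1$. The first part is a martingale whose terminal second
moment is $Q/(2-\alpha)$. The second has expected total variation at most
$2Q/(\alpha-1)$. By the Doob and Markov inequalities, the supremum of the absolute
value of each part exceeds $1$ with probability at most $CQ$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
There are three steps.

\smallskip
{\bf Step 1.} We first control the path. For $t\le\tau\wedge1$, variation of
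constants in \eqref{sde} gives
\[
y_\va(t)-y_0(t)=\va e^{-\bar a_2t}\int_0^te^{\bar a_2s}\sigma(X(s-))dz_0(s).
\]
The integrand is bounded by a constant, so
$\sup_{t\le\tau\wedge1}|y_\va(t)-y_0(t)|\pto0$ by Lemma \ref{tail}. This supremum is
at least $\rho$ on $\{\tau\le1\}$. Hence $\PP\{\tau\le1\}\to0$ and, $X$ being bounded,
\begin{equation}\label{path}
\E\|X-y_0\|^2\to0 .
\end{equation}

{\bf Step 2.} Next we control the errors $\delta_k$. For $t\in[t_{k-1},t_k]$ we have
$|X(t)-X_k|\le|y_\va(t\wedge\tau)-y_\va(t_{k-1}\wedge\tau)|$. The coefficients of
\eqref{sde} are bounded up to time $\tau$, so Lemma \ref{tail} gives
$\PP\{|X(t)-X_k|^\alpha>u\}\le C/(nu)$. Since $X$ is bounded,
\[
\E|X(t)-X_k|^\alpha\le\int_0^C\min\Big(1,\frac C{nu}\Big)du\le\frac{C\log n}n .
\]
On $I$ the functions $b$ and $\sigma$ are Lipschitz and $1/\sigma$ is bounded. As
$m_{\va,n}$ is bounded, Lemma \ref{tail} applied to \eqref{delta} yields
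\begin{equation}\label{key}
\PP\{|\delta_k|>\lambda\}\le\frac{Cn}{\lambda^\alpha}\int_{t_{k-1}}^{t_k}\E|X(s)-X_k|^\alpha ds
\le\frac{C\log n}{n\lambda^\alpha}.
\end{equation}
Integrating the minimum of this bound and $1$ over $\lambda>0$ gives
$\E|\delta_k|\le C(n^{-1}\log n)^{1/\alpha}$. Moreover, by \eqref{exp}, \eqref{key}
and a union bound, the event
\[
\Omega_n=\{Z_k\ge-\log n\text{ and }|\delta_k|\le\log n\text{ for all }k\le n\}
\]
satisfies $\PP(\Omega_n^c)\le Cn^{-1}+C(\log n)^{1-\alpha}\to0$.

\smallskip
{\bf Step 3.} Finally we pass to independent summands. On $\Omega_n$ both $Z_k$ and
$R_k$ lie in $[-2\log n,\infty)$, where $|\partial_zF|\le C(\log n)^{3\kappa}$. Since
$\alpha<2$,
\[
\E\Big[1_{\Omega_n}\sum_{k=1}^n\sup_{\theta}|F(\theta,X_k,R_k)-F(\theta,X_k,Z_k)|\Big]
\le C(\log n)^{3\kappa+1/\alpha}n^{1-1/\alpha}=o(\sqrt n).
\]
So $R_k$ may be replaced by $Z_k$ in both \eqref{lln} and \eqref{clt}.

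Let $D_k(\theta)=F(\theta,X_k,Z_k)-F(\theta,y_0(t_{k-1}),Z_k)$. Then
$|D_k(\theta)|\le Cw(Z_k)|X_k-y_0(t_{k-1})|$, and the two random factors are
independent. By \eqref{path}, $\max_k\E\sup_\theta|D_k(\theta)|^2\to0$. Hence
$n^{-1}\sum_k\sup_\theta|D_k(\theta)|\to0$ in $L^1$. Under the hypothesis of
\eqref{clt}, the $D_k(\bar\theta)$ are martingale differences and thus orthogonal, so
$n^{-1/2}\sum_kD_k(\bar\theta)\to0$ in $L^2$. Therefore $X_k$ may be replaced by
$y_0(t_{k-1})$ in both assertions.

The remaining summands $F(\theta,y_0(t_{k-1}),Z_k)$ are independent and have uniformly
bounded third moments. Their averaged first and second moments are Riemann sums of
continuous functions of $t$. Lyapunov's central limit theorem now gives \eqref{clt},
and Chebyshev's inequality gives the convergence in \eqref{lln} for each fixed
$\theta$. The average of these summands has Lipschitz constant in $\theta$ at most
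$Cn^{-1}\sum_kw(Z_k)$, which is bounded in $L^1$. Covering $\Theta$ by finitely many
small balls makes the convergence uniform.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Balan} Balan, R.M. (2013). SPDEs with $\alpha$-stable L\'evy noise: a random
field approach. arXiv:1303.5978.

\bibitem{BC} Bayraktar, E. and Cl\'ement, E. (2025). Estimation of a pure-jump stable
Cox-Ingersoll-Ross process. \textit{Bernoulli} {\bf31}, 484--508.

\bibitem{GM} Gin\'e, E. and Marcus, M.B. (1983). The central limit theorem for
stochastic integrals with respect to L\'evy processes. \textit{Ann. Probab.} {\bf11},
58--77.

\bibitem{KM} Kawamo, E. and Masuda, H. (2026). Asymptotic inference for skewed stable
Ornstein-Uhlenbeck process. arXiv:2601.19071.

\bibitem{LM} Li, Z. and Ma, C. (2015). Asymptotic properties of estimators in a stable
Cox-Ingersoll-Ross model. \textit{Stochastic Process. Appl.} {\bf125}, 3196--3233.

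\bibitem{LMy} Li, Z. and Mytnik, L. (2011). Strong solutions for stochastic
differential equations with jumps. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}
{\bf47}, 1055--1067.

\bibitem{MY} Ma, C. and Yang, X. (2014). Small noise fluctuations of the CIR model
driven by $\alpha$-stable noises. \textit{Statist. Probab. Lett.} {\bf94}, 1--11.

\bibitem{Masuda} Masuda, H. (2019). Non-Gaussian quasi-likelihood estimation of SDE
driven by locally stable L\'evy process. \textit{Stochastic Process. Appl.} {\bf129},
1013--1059.

\bibitem{Nolan} Nolan, J.P. (1997). Numerical calculation of stable densities and
distribution functions. \textit{Comm. Statist. Stochastic Models} {\bf13}, 759--774.

\bibitem{Olsen} Olsen, R.J. (1978). Note on the uniqueness of the maximum likelihood
estimator for the Tobit model. \textit{Econometrica} {\bf46}, 1211--1215.

\bibitem{SU} S{\o}rensen, M. and Uchida, M. (2003). Small-diffusion asymptotics for
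discretely sampled stochastic differential equations. \textit{Bernoulli} {\bf9},
1051--1069.

\bibitem{Wald} Wald, A. (1949). Note on the consistency of the maximum likelihood
estimate. \textit{Ann. Math. Statist.} {\bf20}, 595--601.

\bibitem{Yang} Yang, X. (2017). Maximum likelihood type estimation for discretely
observed CIR model with small $\alpha$-stable noises. \textit{Statist. Probab. Lett.}
{\bf120}, 18--27. arXiv:1605.01190.

\bibitem{Zol} Zolotarev, V.M. (1986). \textit{One-Dimensional Stable Distributions}.
Transl. Math. Monogr. {\bf65}, Amer. Math. Soc., Providence.

\end{thebibliography}

\end{document}
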